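# Strong Linearizability from Linearizable Black Boxes: The Exact Price in Consensus Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Libraries and storage services promise linearizability, while randomized programs may need strong linearizability. We ask when a deterministic wrapper can close this gap, by remaining strongly linearizable under every linearizable, possibly nondeterministic, implementation of its base objects.

For every deterministic type $\tau$ we define a *race number* from its sequential specification. We prove that it is exactly the least consensus number of a set of base types, deterministic or not, from which a lock-free or wait-free wrapper for $\tau$ can be built. For registers, snapshots, test&set, queues, stacks and union-find, the race number equals the number $n$ of processes. Thus linearizable black boxes yield one strongly linearizable $n$-process bit if and only if they solve $n$-process consensus, in which case they yield every deterministic type.

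We also consider wrappers that have truly atomic registers. Consensus among $n$ processes remains necessary and sufficient for lock-free test&set, queues and stacks. Over deterministic base types, $m$-process consensus is necessary and sufficient for a wait-free counter with $m\ge2$ incrementers and one reader.

## 1 Introduction

Concurrent software is built in layers, and linearizability [15] is the usual contract between them. It lets a programmer reason about a lower layer as if its operations were atomic. For randomized programs this reasoning can fail. A linearizable object may leave the order of past operations open, and an adversary can settle that order after seeing a coin flip. Golab, Higham and Woelfel [12] identified the problem and introduced *strong linearizability*, which requires the order to be fixed as the run proceeds.

A programmer can seldom rewrite the lower layer. It is therefore natural to ask whether the stronger guarantee can be added from above.

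### 1.1 Understanding the Problem

Jayanti, Jayanti, Yavuz and Hernandez [16] reduce both correctness conditions to invariants. Their *trackers* maintain a set $\mathcal M$ of configurations that an atomic object could be in. A tracker with invariant $\mathcal M\neq\varnothing$ certifies linearizability, and one with invariant $|\mathcal M|=1$ certifies strong linearizability. They give a machine-checked certificate of the second kind for the Jayanti–Tarjan union-find object.

A linearizability guarantee survives when base objects are replaced by linearizable implementations. A strong linearizability guarantee need not, because its tracker sees the instant at which each base operation takes effect.

Union-find shows the difference. Let Find(1) begin reading the parent of node 1, and let Unite(1,2) then run to completion. If the parent field is merely linearizable, the read can still return either 1 or 2, and so can Find. The order of the two operations is open although one of them has finished.

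Could a better algorithm avoid this? Its correctness would have to follow from the calls it makes and the answers it receives, whatever happens inside the base objects. We call such an algorithm *robust*.

### 1.2 Our Work

We determine the consensus power that robustness requires. The main idea is that a robust algorithm's certificate can be *evaluated by the processes at run time*. Using registers, each process reconstructs a possible sequence of calls and answers, and asks the certificate which operation came first. Different processes may reconstruct different sequences. We prove that their conclusions nevertheless agree well enough to solve consensus.

Throughout, target types and wrappers are deterministic. The implementations hidden inside the base objects may be nondeterministic.

#### 1.2.1 Our Contributions

1. We give an exact formula for every deterministic type $\tau$, when all base objects, including registers, are black boxes (Theorem 4.2):

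   > **The least consensus number of base types that support a robust lock-free implementation of $\tau$ is its race number $\rho(\tau)$.**

   The lower bound assumes neither determinism nor readability of the base types. The matching implementation is wait-free and uses one nondeterministic base object.

2. In the same setting, we obtain an all-or-nothing law for types with $\rho(\tau)=n$, which include the one-bit register (Corollary 4.4):

   > **Base types support a robust lock-free implementation of such a type if and only if they solve $n$-process consensus.**

3. We show that atomic registers do not lower this price for test&set, fetch&increment, swap, queues or stacks (Theorem 5.1). Without $n$-process consensus, every lock-free linearizable wrapper lets an adversary raise the probability of some event from at most $1/2$ to $1$.

4. With atomic registers and deterministic base types, we show that a robust wait-free counter for $m\ge2$ incrementers and one reader exists exactly when the base types solve $m$-process consensus (Theorem 5.2).

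## 2 Related Work

Golab, Higham and Woelfel [12] showed that strong linearizability is preserved when base objects are replaced by *strongly* linearizable implementations. They also observed that Herlihy's universal construction [14] is strongly linearizable. Attiya and Enea [6] related the condition to forward simulations and hyperproperties.

Most impossibility results concern particular atomic primitives. Helmi, Higham and Woelfel [13] treated single-writer registers. Denysyuk and Woelfel [11] ruled out wait-free strongly linearizable counters from multi-writer registers. Attiya, Castañeda and Enea [3, 4] treated interfering primitives, window registers and stacks. Those results hold even when the primitives are atomic. Ours treat the base objects as black boxes, and in return are not tied to particular primitives. Theorem 5.2 contains the counter impossibility of [11] as the case without black boxes, and its proof adapts their valency approach.

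The closest reduction is in [3], building on [5]. It obtains consensus from a strongly linearizable queue or stack whose base objects are readable. It cannot apply to registers or test&set, since an atomic object implements itself. Our reduction covers these targets and needs no readability.

The closest impossibility results concern message passing. Attiya, Enea and Welch [7] ruled out fault-tolerant strongly linearizable multi-writer registers there. Chan, Hadzilacos, Hu and Toueg [10] did so for a bit with one writer and one reader. Together with the register emulation of [2], this covers the case in which all black boxes are registers. We know of no earlier characterization for general base types.

Several ingredients have precedents. Most general linearizable objects appear in [8, 20]. Castañeda and Rodríguez [9] surround calls with announcements and snapshots to observe a stretched history. Our simulation of registers uses timestamps in the manner of [19]. Races resemble Ruppert's discerning condition [18], except that a race may be judged from all responses together. Nondeterministic types that become useless when misused appear in [17].

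## 3 Model and Definitions

### 3.1 Types and Consensus

Let $\Pi$ be a set of $n\ge2$ asynchronous processes. The *target type* $\tau$ has an initial state $\sigma_0$ and a function $\delta(\sigma,\pi,op)$ giving the next state and the response. Arguments are part of the operation. Each process may have its own set of operations, and these are defined in every state. For example, a dequeue on an empty queue returns *empty*.

A *base type* may be nondeterministic: each operation has a nonempty set of outcomes in every state. Any process may apply any operation of a base type. If a process name matters, it is passed as an argument.

Read/write registers are always available. We do not restrict local computation, or the number or size of objects. A set $B$ of base types *solves $m$-consensus* if $m$ processes have a deterministic wait-free consensus protocol using atomic registers and atomic objects of types in $B$, with any initial states. The consensus number $\mathrm{cons}(B)$ is the supremum of such $m$.

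We use two published results.

- Registers implement a wait-free linearizable single-writer snapshot [1].
- If $B$ solves $m$-consensus, then $B$ and registers implement every deterministic type for $m$ processes, wait-free and linearizably [14]. We need this for the *list*, whose operation Append($x$) adds $x$ at the end and returns the whole list.

The next lemma is standard (compare [14, 18]).

**Lemma 3.1.** *Consider a wait-free protocol without inputs for $m\ge2$ processes, using $B$ and registers. Suppose that in each execution all outputs are the same bit. Then $B$ solves $m$-consensus under either of these conditions:*

1. *The processes form nonempty teams 0 and 1, and every output names a team with a member that has already taken a step.*
2. *The types in $B$ are deterministic, and each bit is output in some execution.*

*Proof.* For (1), use induction on $m$. Omitting processes gives such protocols for all sizes from 2 to $m-1$. Hence each team can agree internally on one of its inputs. Each process writes that value to its team's register, runs the protocol, and decides the value in the named team's register.

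For (2), wait-freedom gives a reachable configuration from which both bits are possible, but in which every next step fixes the bit. Each process has exactly one next step. Assign it to the team of the bit that this step fixes. Started from this configuration, the protocol satisfies (1). ∎

### 3.2 Runs and Traces

An *implementation* $\mathcal O$ of $\tau$ from $B$ gives each process a deterministic procedure for each of its operations. It has two kinds of base objects.

- An *atomic register* is read or written in one step.
- A *black box* is a register or has a type in $B$. An operation on it takes three steps. The *call* starts the operation. The *effect* applies a transition and places the result in a buffer of the caller. The *return* hands this result to the procedure.

We call $\mathcal O$ *pure* if all its base objects are black boxes. The remaining steps of $\mathcal O$ are local steps and the invocations and responses of its own operations.

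A *configuration* consists of the states of the base objects and the local states of the processes. A local state includes the buffer and all responses that the process has obtained from $\mathcal O$. A *run* is a legal sequence of steps from the initial configuration.

The implementation is *lock-free* if every infinite run completes infinitely many operations. It is *wait-free* if every process that takes infinitely many steps completes infinitely many operations.

The *trace* $\mathrm{tr}(R)$ of a finite run $R$ is its sequence of steps with the effects deleted. The other steps keep their arguments and results. Thus a sequence is a trace exactly when the processes follow their procedures, atomic registers behave correctly, and the calls and returns of each black box form a linearizable history.

### 3.3 Robustness

A *token* is an operation instance $(\pi,op,k)$, with *owner* $\pi$ and a serial number $k$ that only distinguishes instances. A *word* is a finite sequence of distinct tokens. Applying a word from $\sigma_0$ assigns a response to each of its tokens.

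A *linearization* of a run or trace is a word consisting of all its completed operations and some pending ones. It must respect real-time precedence and give completed operations their actual responses. Strong linearizability asks for a choice of linearizations of finite runs that preserves prefixes.

**Definition 3.2 (robustness).** An implementation is *robustly strongly linearizable*, or *robust*, if there is a function $L$ assigning a linearization to every trace, such that $L(T)$ is a prefix of $L(T')$ whenever $T$ is a prefix of $T'$.

Informally, $L$ is a singleton tracker that cannot see effects. The full tracker of [16] shows that this definition captures our question.

**Proposition 3.3.** *An implementation is robust if and only if it is strongly linearizable whenever its black boxes are replaced by linearizable, possibly nondeterministic, implementations.*

*Proof.* Every finite run of such a composition projects to a trace, and projection preserves prefixes. So robustness gives strong linearizability.

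Conversely, implement each black box by its full tracker. Its state is the set $\mathcal M$ of final configurations of all atomic runs consistent with its calls and returns so far. Calls and returns update $\mathcal M$ as in [16]. A return may choose any result that leaves $\mathcal M$ nonempty. Such a result exists because a pending operation can always take effect. This implementation is wait-free and permits exactly the linearizable histories. The finite runs of the composition are therefore exactly the traces of $\mathcal O$. ∎

Nondeterminism in the lower layer models message delays, background threads and other internal choices that the wrapper cannot control.

### 3.4 Races

Write $h\approx h'$ if the words $h$ and $h'$ contain the same tokens, give each token the same response, and give the same responses to every finite sequence of further operations. If $h\approx h'$ and $hw$ is a word, then $hw\approx h'w$.

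**Definition 3.4 (race).** A *race of size $m$* consists of a word $u$, a set of $m$ further tokens with distinct owners, and a coloring of these tokens that uses both colors 0 and 1. We require that for all orderings $w,w'$ of the $m$ tokens,
$$uw\approx uw'\quad\Longrightarrow\quad\text{the first tokens of $w$ and $w'$ have the same color.}$$
The *race number* $\rho(\tau)$ is the largest size of a race, or 1 if there is none.

So $1\le\rho(\tau)\le n$. In a race, the responses and the final state together reveal which color went first. No single participant need be able to tell.

## 4 Our Proof Technique

### 4.1 Simulating an Implementation

Fix a lock-free implementation $\mathcal O$, a finite run $U$, and a set $P$ of processes. Give each process of $P$ a finite program: finish its current operation, if any, and then perform a fixed sequence of operations.

The processes of $P$ simulate these programs from the end of $U$. For each black box they use an atomic object of the same type, initialized to its state after $U$. They also use a snapshot object in which each process publishes its *records*. By [1] we may treat the snapshot as atomic.

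Process $\pi$ simulates an effect by applying the operation to the corresponding object. It simulates any other step $e$ as follows.

1. Scan the snapshot, obtaining the set $S_e$ of all records. Let $\mathrm{key}(e)=(|S_e|,\pi)$. Keys are ordered lexicographically.
2. If $e$ reads an atomic register $X$, take the value of the write to $X$ with the largest key in $S_e$. If there is none, take the value of $X$ after $U$.
3. Publish a record of $e$, together with $S_e$.

When its program ends, $\pi$ scans once more. The resulting set $V$ of steps is its *view*.

Write $e\prec e'$ if $e\in S_{e'}$. An ordering of $V$ is *admissible* if:

- it extends $\prec$;
- each atomic read returns the latest value written before it, starting from the values after $U$; and
- the last write to each atomic register is the one with the largest key in $V$.

A process can check admissibility from its view alone.

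**Lemma 4.1 (key lemma).** *The simulation is wait-free. Each of its executions determines a run $R$ of $\mathcal O$, the* simulated run, *which extends $U$ according to the fixed programs and has these properties.*

1. *Every view $V$ has an admissible ordering.*
2. *For every admissible ordering $T$ of $V$, there are runs $R_0,\dots,R_k$ such that $\mathrm{tr}(R_0)=\mathrm{tr}(U)\,T$ and $R_k$ is a prefix of $R$. Each consists of $U$ followed by steps of $R$ that include all of $V$. Consecutive runs end in configurations that differ at most in the local state of one process of $P$. If $\mathcal O$ is pure, all of them end in the same configuration.*
3. *If steps are simulated one at a time, without overlap, then $R$ contains them in that order.*

*The same holds if one process of $P$ begins by performing the effect of a call that a process outside $P$ left pending in $U$.*

*Proof.* See Appendix A. ∎

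### 4.2 Main Theorem

**Theorem 4.2.** *Let $\tau$ be a deterministic type for $n$ processes.*

1. *If $\tau$ has a pure, lock-free, robust implementation from $B$, then $\mathrm{cons}(B)\ge\rho(\tau)$.*
2. *There is a nondeterministic base type of consensus number exactly $\rho(\tau)$, one object of which gives a pure, wait-free, robust implementation of $\tau$.*

*Proof of (1).* Assume $\rho(\tau)\ge2$, and fix a race of that size with word $u$. Let $U$ execute $u$ sequentially. Let $P$ be the owners of the racing tokens, each with its racing operation as its program.

Consider finite runs $R$ that extend $U$ by these programs and complete at least one racing operation. Then $L(\mathrm{tr}(R))$ is $u$ followed by a nonempty word. Let $c(R)$ be the color of that word's first token. It depends only on the trace and does not change when $R$ is extended.

We claim that *if two such runs $R,R'$ end in the same configuration, then $c(R)=c(R')$.* Extend both by the same steps until all racing operations complete, which lock-freedom permits. The linearizations are now $uw$ and $uw'$, for orderings $w,w'$ of the racing tokens. They give each token the same response, because local states include responses.

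Next take any finite sequence $z$ of further operations. Extend both runs by the same steps, executing $z$ sequentially. Prefix preservation and real-time order force the linearizations to be $uwz$ and $uw'z$. So $z$ gets the same responses after $uw$ and after $uw'$. Hence $uw\approx uw'$, and the claim follows from the definition of a race.

Now run the simulation. Each process chooses an admissible ordering $T$ of its view, and outputs the color of the first token after $u$ in $L(\mathrm{tr}(U)\,T)$. By Lemma 4.1 and the claim, this output is $c(R_0)=c(R_k)$. The runs $R_k$ for different processes are prefixes of one simulated run, so all outputs agree.

The token that determines an output was invoked in $T$, so its owner has taken a step. Lemma 3.1(1) completes the proof. ∎

### 4.3 The Ledger

For the upper bound we need an object that reveals a linearization while giving little consensus power. Our object reveals a word only up to $\approx$, and may order several operations at once.

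For an $\approx$-class $H$, write $x\in H$ if the token $x$ occurs in its words. Write $Hw$ for the class obtained by appending $w$.

A state of the *ledger* $\Lambda_\tau$ is either *broken* or a pair $(H,Q)$. Here $H$ is a class, and $Q$ is a set of *open* tokens with distinct owners. There are two operations.

- Post($x$) is legal if $x\notin H$ and no open token has the same owner as $x$. It adds $x$ to $Q$ and returns *ack*.
- Sync($x$) is legal if $x\in Q$. It chooses any possibly empty word $w$ of open tokens outside $H$ such that $x\in Hw$. It moves to $(Hw,Q\setminus\{x\})$ and returns $Hw$.

An illegal operation breaks the ledger permanently. That operation and all later ones may return any response.

**Lemma 4.3.** $\mathrm{cons}(\{\Lambda_\tau\})\le\rho(\tau)$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.2(2).* Start one ledger with the class of the empty word and no open tokens. To perform an operation, a process creates a fresh token $x$ and applies Post($x$) and then Sync($x$). It responds with the response of $x$ in the class it receives. This is wait-free, and no ledger operation is ever illegal. Hence, of any two classes returned in a trace, one extends the other.

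Define $L$ by induction on the trace, starting from the empty word and keeping $L$ in the longest class returned so far. When a Sync returns a longer class $H'$, append a fixed choice of $w$ that brings $L$ into $H'$. Such a $w$ exists because $\approx$ is preserved by appending. This rule depends only on the trace and preserves prefixes.

Each appended token has been posted, so its operation has been invoked. That operation has not completed, since every token is in $L$ once its own Sync returns. Thus operations enter $L$ during their own intervals, and real-time order is respected.

Each completed operation has the same response in $L$ as in the class it received, because the class of $L$ extends that class. So the implementation is robust. Lemma 4.3 and part (1) show that the ledger has consensus number exactly $\rho(\tau)$. ∎

**Corollary 4.4 (all or nothing).** *Suppose $\rho(\tau)=n$. For every set $B$ of base types, the following are equivalent.*

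1. *$\tau$ has a pure, lock-free, robust implementation from $B$.*
2. *$B$ solves $n$-consensus.*
3. *Every deterministic type for $n$ processes has a pure, wait-free, robust implementation from $B$.*

*Proof.* Theorem 4.2 gives (1)⇒(2), and (3)⇒(1) is immediate. Given (2), implement a wait-free linearizable list from $B$. Each operation appends its token and computes its response from the returned list. The lists returned so far are determined by the trace and are ordered by prefix. Taking $L$ to be the longest one proves robustness, as for the ledger. ∎

## 5 Wrappers with Atomic Registers

A programmer may trust the machine's registers while treating library objects as black boxes. We now allow this combination.

### 5.1 Elections

An *election* in $\tau$ consists of a word $u$, one further token for each of the $n$ processes, and a response $r$. In every ordering of these tokens after $u$, the first token must receive $r$ and no other may. A process *wins* if it receives $r$.

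Fix a run $U$ that executes $u$ sequentially. An *election run* extends $U$ and invokes no further operations except those of the election.

**Theorem 5.1.** *Suppose $\tau$ has an election and $B$ does not solve $n$-consensus. Let $\mathcal O$ be any lock-free linearizable implementation of $\tau$ from $B$ and atomic registers. Then some election trace contains a completed election operation and has two extensions with different winners.*

*Consequently, a type with an election has a lock-free robust implementation from a set of base types and atomic registers if and only if that set solves $n$-consensus.*

*Proof.* Suppose there is no such trace. Every election run can be completed, and it then has exactly one winner. So each election run $R$ with a completed election operation has a unique possible winner $\mathrm{win}(R)$, determined by its trace and unchanged by extension. The winner's operation has been invoked in $R$, since it must be linearized no later than the completed one.

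Let two such runs $R,R'$ end in configurations that differ at most in the local state of a process $q$. If their winners differ, one of them is not $q$, say $p=\mathrm{win}(R)$. Let $p$ run alone from both configurations until its operation is complete. It receives $r$ from $R$, and hence also from $R'$. Thus $\mathrm{win}(R')=p$, a contradiction.

Now let each process write its consensus input to a register and simulate its election operation. It then computes the winner of $\mathrm{tr}(U)\,T$ for an admissible ordering $T$ of its view. By Lemma 4.1 and the previous paragraph, this is the winner of the simulated run. That process has written its input, so everyone can decide it. This solves $n$-consensus, a contradiction.

For the last statement, in a robust implementation the first token after $u$ in $L$ fixes the winner once any election operation completes. This gives necessity. Sufficiency is the list construction of Corollary 4.4. ∎

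The failure is visible to a program with one coin. Cut the trace of Theorem 5.1 at the first election response, say by $\pi$, and let $p,q$ be two possible winners. After its operation, let $\pi$ name $p$ or $q$ by a fair coin flip.

With an atomic object, the winner is fixed before the flip, so the named process wins with probability at most $1/2$. Now use $\mathcal O$ over the full trackers of Proposition 3.3. An adversary controlling the schedule and the trackers' choices can follow the trace, see the coin, and make the named process win with probability 1.

### 5.2 Wait-Free Counters

Consider a counter with $m\ge2$ *incrementers*, which apply Inc, and one further process $s$, which applies Read. An Inc returns *ack*. A Read returns the number of preceding Incs.

**Theorem 5.2.** *Let $B$ be a set of deterministic base types. This counter has a wait-free robust implementation from $B$ and atomic registers if and only if $B$ solves $m$-consensus.*

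*Proof of sufficiency.* The incrementers share a wait-free linearizable list. There are also atomic registers $\mathit{Req}$, initially 0, and $D[1],D[2],\dots$, initially $\bot$.

- An Inc reads a *tag* from $\mathit{Req}$ and appends an entry holding its token and this tag. On receiving the list $x_1,\dots,x_j$, it writes $x_i$ to $D[i]$ for $i=1,\dots,j$ in order, and responds.
- The $k$th Read writes $k$ to $\mathit{Req}$ and then reads $D[1],D[2],\dots$. At the first $D[i]$ that holds $\bot$ or has tag $k$, it responds with $i-1$.

Only finitely many entries have tags below $k$, and none has a larger tag during the $k$th Read. So the implementation is wait-free.

Each cell receives only one value, and cells are first written in increasing order. Linearize the Inc named in $D[i]$ at the first write to $D[i]$. This lies in its interval.

Linearize the $k$th Read at the earlier of two moments: its read of $\bot$, and just before the first write of an entry with tag $k$. In the first case its response is the current count. In the second case the Read has written $\mathit{Req}$ and has not left its loop. If the write is to $D[i]$, the earlier cells are full and have other tags. So the Read will respond with the current count $i-1$.

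Each of these moments is recognized from the trace when it occurs. Hence the implementation is robust. ∎

*Proof of necessity.* Suppose $\mathcal O$ is wait-free and robust, and $B$ does not solve $m$-consensus. Consider runs with at most one Read. Steps are deterministic, so we denote a step by the process taking it. The letters $\alpha,\beta$ denote finite sequences of incrementer steps.

Let $\mathrm{cnt}(R)$ be the number of completed Incs in $R$. Let $\mathrm{out}(R)$ be the value that the Read has returned, or would return if $s$ ran alone after $R$. For $a<\mathrm{cnt}(R)$ and every extension $R'$ of $R$,
$$\mathrm{out}(R')=a\iff L(\mathrm{tr}(R))\text{ contains the Read with response }a.\tag{1}$$
Indeed, $L(\mathrm{tr}(R))$ contains more than $a$ Incs and is a prefix of every later linearization. A Read preceded by exactly $a$ Incs must lie in this prefix. The converse is prefix preservation.

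*Step 1: the incrementers cannot influence the outcome.* Fix a finite run $U$ and an integer $a\ge0$. We claim that all runs $U\alpha$ with $\mathrm{cnt}(U\alpha)>a$ agree on whether $\mathrm{out}(U\alpha)=a$.

Let the incrementers run the simulation from $U$, each with a program of $K>a$ Incs. Each outputs whether $L(\mathrm{tr}(U)\,T)$ contains the Read with response $a$, for an admissible ordering $T$ of its view. By (1), the output says whether $\mathrm{out}(R_0)=a$. Since $\mathrm{out}$ ignores the incrementers' local states, $\mathrm{out}(R_0)=\mathrm{out}(R_k)$. By (1) again, all outputs in one execution agree.

If two runs violated the claim, we could choose $K$ large enough to simulate either one step by step. Both bits would then occur as outputs, contradicting Lemma 3.1(2).

Define $v(U)=a$ if $\mathrm{out}(U\alpha)=a$ whenever $\mathrm{cnt}(U\alpha)>a$. At most one $a$ qualifies. If none does, put $v(U)=\infty$. This value has three properties.

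- (i) $v(U\alpha)=v(U)$, by the claim.
- (ii) Two runs have the same value if their final configurations differ at most in one incrementer's local state. To see this, evaluate $v$ along a solo run of another incrementer.
- (iii) If $v(U)=\infty$, then every extension $U'$ has $v(U')\ge\mathrm{cnt}(U)$. Otherwise (1) would give $v(U)=v(U')$.

*Step 2: a decisive step of the reader.* The empty run has value $\infty$, because a Read not yet invoked must count all completed Incs. A run in which the Read has returned has finite value. So there is a run $U$ with $v(U)=\infty$ such that $v(U\alpha s)$ is finite for every $\alpha$. Otherwise we could give $s$ infinitely many steps without its returning. By (i) and (iii),
$$\mathrm{cnt}(U\alpha)\le v(U\alpha s)<\infty\quad\text{for all }\alpha.\tag{2}$$
We rule out every possibility for the next step of $s$.

*Case: the step is an effect.* Put $a=v(Us)$. Use the protocol of Step 1, except that one incrementer begins by performing this effect. Lemma 4.1 still applies, so all outputs agree. If that incrementer runs alone, it outputs yes. If another runs alone, it outputs no, since $v(U)=\infty$. This contradicts Lemma 3.1(2).

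*Case: the step is neither an effect nor an atomic read.* Let $p$ be an incrementer. After $U\alpha$, either the steps of $p$ and $s$ commute, or $s$ writes an atomic register that $p$ accesses. In the latter case, $U\alpha ps$ and $U\alpha s$ end in configurations that differ only in $p$'s local state. Either way, (i) and (ii) give $v(U\alpha ps)=v(U\alpha s)$. So $v(U\alpha s)$ is independent of $\alpha$, contradicting (2).

*Case: the step reads an atomic register $X$.* Any incrementer running alone after any $U\alpha$ eventually writes $X$. Otherwise its solo runs $\beta$ would satisfy
$$v(U\alpha\beta s)=v(U\alpha s\beta)=v(U\alpha s),$$
contradicting (2). Hence there is a run $W=U\alpha$ after which two incrementers $p,q$ are both about to write $X$.

Put $a=v(Wps)$. Let $\beta$ be a solo run of $q$ after $W$ that completes more than $a$ Incs and stops with $q$ again about to write $X$.

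The runs $Wps\beta q$ and $W\beta psq$ end in the same configuration. In both, $s$ reads the value written by $p$. In both, $q$ takes the same steps, since $\beta$ begins by overwriting $X$. The last write to $X$ is also the same. Thus (i) and (ii) give $v(W\beta ps)=a$, while (2) gives $v(W\beta ps)>a$. This is the final contradiction. ∎

## 6 Applying the Theorems

Two patterns give $\rho(\tau)=n$. In the examples, all processes may use all operations unless we say otherwise.

**Elections.** An election becomes a race when one token is colored 1 and the others 0. Test&set, fetch&increment, swap and compare&swap have elections. So do queues and stacks: let every process try to remove the only item.

**One update and many queries.** Suppose that, after some word, an operation $x$ changes the response of a read-only query. Give $x$ to one process and the query to all the others. Then $x$ is first exactly when every query sees the change, so this is a race. The pattern covers registers, snapshots, counters and union-find.

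Test&set, fetch&add, swap, queues and stacks each have consensus number 2 [14]. This has the following consequences.

- None of these types gives a pure, lock-free, robust implementation of a bit with one writer and two readers.
- None gives a lock-free robust implementation of *itself* for three processes, even with atomic registers.
- Atomic fetch&add gives a wait-free strongly linearizable snapshot [3]. Black-box fetch&add gives no robust wait-free snapshot with three writers and one scanner, even with atomic registers. Such a snapshot would yield the counter of Theorem 5.2, with writers storing their counts and the scanner summing them.

The race number can also lie strictly between 1 and $n$. Consider a bit whose only operation complements it and returns the old value. Two tokens form a race. For any three tokens, however, $uxyz\approx uzyx$. In a larger race this would force all tokens to have the same color. So $\rho=2$ for every $n$, and a ledger of consensus number 2 implements this type robustly.

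## 7 Conclusion and Remarks

When every base object is a black box, the consensus power needed to add strong linearizability is determined by the target's sequential specification. For the standard types of Section 6 it is full consensus. A certificate of strong linearizability over weaker primitives must therefore rely on more than their linearizability.

Our lower bounds concern deterministic wrappers and allow internal nondeterminism in the lower layer. We make no claim about randomized wrappers, or about lower layers known to be deterministic and free of background activity. We leave open whether the ledger can always be replaced by a deterministic type, and whether one formula covers all target types when atomic registers are available.

## References

1. Y. Afek, H. Attiya, D. Dolev, E. Gafni, M. Merritt, N. Shavit. Atomic snapshots of shared memory. *J. ACM*, 1993.
2. H. Attiya, A. Bar-Noy, D. Dolev. Sharing memory robustly in message-passing systems. *J. ACM*, 1995.
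3. H. Attiya, A. Castañeda, C. Enea. Strong linearizability using primitives with consensus number 2. *PODC*, 2024. arXiv:2402.13618.
4. H. Attiya, A. Castañeda, C. Enea. Impossibility results for strong linearizability: the difficulty of consistent refereeing. arXiv:2506.18401.
5. H. Attiya, A. Castañeda, D. Hendler. Nontrivial and universal helping for wait-free queues and stacks. *J. Parallel Distrib. Comput.*, 2018.
6. H. Attiya, C. Enea. Putting strong linearizability in context: preserving hyperproperties in programs that use concurrent objects. *DISC*, 2019.
7. H. Attiya, C. Enea, J. Welch. Impossibility of strongly-linearizable message-passing objects via simulation by single-writer registers. *DISC*, 2021.
8. Y. Ben Shimon, O. Lahav, S. Shoham. Hyperproperty-preserving register specifications. *DISC*, 2024.
9. A. Castañeda, G. V. Rodríguez. Asynchronous wait-free runtime verification and enforcement of linearizability. *PODC*, 2023.
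10. D. Y. C. Chan, V. Hadzilacos, X. Hu, S. Toueg. An impossibility result on strong linearizability in message-passing systems. arXiv:2108.01651.
11. O. Denysyuk, P. Woelfel. Wait-freedom is harder than lock-freedom under strong linearizability. *DISC*, 2015.
12. W. Golab, L. Higham, P. Woelfel. Linearizable implementations do not suffice for randomized distributed computation. *STOC*, 2011.
13. M. Helmi, L. Higham, P. Woelfel. Strongly linearizable implementations: possibilities and impossibilities. *PODC*, 2012.
14. M. Herlihy. Wait-free synchronization. *ACM TOPLAS*, 1991.
15. M. Herlihy, J. Wing. Linearizability: a correctness condition for concurrent objects. *ACM TOPLAS*, 1990.
16. P. Jayanti, S. V. Jayanti, U. Y. Yavuz, L. Hernandez. A universal technique for machine-certified proofs of linearizable algorithms. arXiv, 2023.
17. W.-K. Lo, V. Hadzilacos. All of us are smarter than any of us: nondeterministic wait-free hierarchies are not robust. *SIAM J. Comput.*, 2000.
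18. E. Ruppert. Determining consensus numbers. *SIAM J. Comput.*, 2000.
19. P. Vitányi, B. Awerbuch. Atomic shared register access by asynchronous hardware. *FOCS*, 1986.
20. C. Wang, R. Li, Y. Zhou, P. Wu, Y. Lv, J. Liao, J. Woodcock, Z. Liu. A forward simulation-based hierarchy of linearizable concurrent objects. arXiv:2601.11646.

## A Proof of the Key Lemma

Fix an execution of the simulation. Records are never removed, so $e\prec e'$ implies $S_e\subsetneq S_{e'}$, and hence $\mathrm{key}(e)<\mathrm{key}(e')$.

**The simulated run.** Assign a time to each effect and each recorded step.

- An effect gets the time at which it is applied.
- An atomic read gets the time of its scan.
- An atomic write $e$ to $X$ gets the earliest time at which a write to $X$ with key at least $\mathrm{key}(e)$ is recorded.
- Any other step gets the time at which it is recorded.

Only writes to one register can share a time, and we order them by key. Let $R$ be $U$ followed by these steps in time order.

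The time of a recorded step lies between its scan and its recording, inclusive. For a write, this holds because all writes recorded before its scan have smaller keys. So each process's steps appear in program order, and each effect lies between its call and its return, if there is one. Property (3) also follows.

The writes to a register $X$ appear in key order. Moreover, for every $t$:

> (†) Among writes to $X$ with time less than $t$, the last is the one with the largest key recorded before $t$. If none was recorded before $t$, there are no such writes.

Indeed, that write has time less than $t$, and no write with a larger key does. By (†), atomic reads return the correct values in $R$. The black boxes undergo the transitions that were actually applied. Hence $R$ is a run of $\mathcal O$.

An infinite execution would give an infinite run with finitely many operations, contradicting lock-freedom. So the simulation is wait-free.

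**Removing unpublished steps.** Let $V$ be a view scanned at time $t$. Let $R_k$ consist of $U$ and the steps with time less than $t$. Call such a step *hidden* if it is neither an effect nor in $V$.

A hidden step is recorded after $t$. It is therefore an atomic read or write, and it is the last step of its process in $R_k$.

A hidden write got its time from the recording of a write with a larger key to the same register. That write belongs to $V$, has the same time, and overwrites the hidden one before any read.

Deleting a hidden step therefore leaves a run, and changes the final configuration only in the local state of that step's process. Delete the hidden steps one at a time to obtain $R_{k-1},\dots,R_1$. If $\mathcal O$ is pure, there are none, and $k=1$.

The order of $V$ in $R_1$ extends $\prec$, since $e\prec e'$ means that $e$ was recorded before the scan of $e'$. Its reads are correct because $R_1$ is a run. Its last writes have the largest keys by (†). So it is admissible, which proves (1).

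**Reordering.** Let $T$ be any admissible ordering of $V$. Let $g_1,\dots,g_\ell$ be the effects that follow $U$ in $R_1$, in order. The call of each lies in $U$ or in $V$.

Suppose $i\le j$, and both the call of $g_i$ and the return of $g_j$ lie in $V$. That call was recorded before $g_i$ was applied, and the scan for that return came after $g_j$ was applied. So the call precedes the return in $\prec$, and hence in $T$.

Insert each $g_j$ into $T$ immediately after the last of the calls of $g_1,\dots,g_j$. If all these calls lie in $U$, insert it at the start. Effects inserted at the same place keep their order. The effects now appear in their original order, each after its own call and before its own return.

Let $R_0$ be $U$ followed by this sequence. Every process takes the same steps as in $R_1$, because $\prec$ includes program order. Every black box undergoes the same transitions. By admissibility, atomic reads are correct and atomic registers end with the same values. So $R_0$ is a run with trace $\mathrm{tr}(U)\,T$, and it ends in the same configuration as $R_1$. This proves (2).

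Finally, an effect performed for a process outside $P$ has its call in $U$ and no recorded return. The argument treats it like any other $g_j$. ∎

## B The Consensus Number of the Ledger

Suppose $m\ge2$ processes solve wait-free binary consensus with atomic ledgers and registers. We show that $\rho(\tau)\ge m$. Here a *step* is a process's next operation together with a choice of its outcome.

A configuration is *bivalent* if both decisions are still possible. An initial configuration with mixed inputs is bivalent. By wait-freedom, some reachable bivalent configuration $C$ has no bivalent successor. For a step $e$ from $C$, let $\mathrm{val}(e)$ be the only decision possible after $e$. Both values occur, and since $m\ge2$, they occur on steps of different processes.

Steps on different objects commute. Of two processes accessing one register, at least one cannot tell whether the other moved just before it. So two steps of different processes with different values access the same ledger $Y$. Every step of a third process differs in value from one of these two. Hence all processes are about to access $Y$.

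We will use the following observation.

> (∗) Let $e$ and $f$ be steps from $C$ by different processes $p$ and $q$. If after $e$ the ledger is broken or $q$'s operation is illegal, then $\mathrm{val}(e)=\mathrm{val}(f)$.

Indeed, after $e$ the ledger can give $q$ the response of $f$, and then imitate every response in a solo run of $q$ after $f$.

Call a process *neutral* if each of its steps has the same value as every step of every other process. No process is neutral, since otherwise all steps would have one value. By (∗), it follows that $Y$ is not broken in $C$ and that all pending operations are legal. Let $(H,Q)$ be the state of $Y$.

**Every process is about to Sync.** Suppose $p$ is about to apply Post($x$), in step $e$. Let $f$ be a step of another process. If its operation is illegal after $e$, then (∗) applies.

Otherwise $e$ and $f$ commute. If $f$ is a Post, the two tokens have different owners. If $f$ is a Sync, its chosen word is still available after $e$. That word does not contain $x$, because $x\notin Q$, so Post($x$) also remains legal after $f$. Thus $p$ is neutral, a contradiction.

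**Values of orderings.** So each process $p_i$ is about to apply Sync($y_i$), with $y_i\in Q$. Let $A$ be the set of open tokens outside $H$. Write $(i,w)$ for the step in which $p_i$'s operation chooses $w$. For every ordering $\bar w$ of $A$, $(i,\bar w)$ is a step.

If $(i,w)$ is a step, $w$ is a prefix of $\bar w$, and $j\ne i$, then
$$\mathrm{val}(i,w)=\mathrm{val}(j,\bar w).\tag{3}$$
If $y_i=y_j$, this is (∗). Otherwise, compare two executions from $C$. In one, $p_i$ chooses $w$ and then $p_j$ chooses the rest of $\bar w$. In the other, $p_j$ chooses $\bar w$ and then $p_i$ chooses the empty word. The resulting configurations differ only in $p_i$'s local state, so $p_j$ can reach the same decision from both.

Taking $w=\bar w$ shows that $\mathrm{val}(i,\bar w)$ is independent of $i$. Call it $F(\bar w)$. It depends only on the class $H\bar w$, because the resulting configuration does. By (3), the value of every step is a value of $F$, so $F$ is not constant.

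If $y_i=y_j$ for some $i\ne j$, then (∗) would make $F$ constant. If some $y_i\in H$, then $p_i$ could choose the empty word, and (3) would make $F$ constant. So $y_1,\dots,y_m$ are distinct members of $A$. Call the other members of $A$ *extra*.

**Extracting a race.** Fix a word $h$ in $H$. For a word $g$ of extra tokens, $(i,gy_i)$ is a step. By (3), $F$ has a single value $F(gy_i)$ on all orderings that begin with $gy_i$.

*Case: $F(gy_i)$ depends on $i$ for some $g$.* Color each $y_i$ with $F(gy_i)$. Suppose two orderings of $y_1,\dots,y_m$ are equivalent after $hg$. They remain equivalent when the unused extra tokens are appended in a fixed order. They then have the same value of $F$, so their first tokens have the same color. This is a race of size $m$.

*Case: for every $g$, $F(gy_i)$ has a value $G(g)$ independent of $i$.* Every ordering of $A$ begins with some $gy_i$, so $G$ is not constant. Hence $G(g)\ne G(gz)$ for some $g$ and some extra token $z$ outside $g$. Color $z$ with $G(gz)$ and every $y_i$ with $G(g)$.

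Place an ordering of $z,y_1,\dots,y_m$ after $g$, and append the unused extra tokens in a fixed order. The value of $F$ on the result is the color of that ordering's first token. As before, this gives a race after $hg$, now of size $m+1$.

In both cases the racing tokens are open, so their owners are distinct. Therefore $\rho(\tau)\ge m$, which proves Lemma 4.3. ∎
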